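# Root-N stability of normal chance constrained programs with many more constraints than observations

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* Primary 90C15, Secondary 90C31, 62H12.
*Key words:* chance constraints, normal distribution, quantitative stability, high-dimensional estimation.

**Abstract**

Convex programs with a joint chance constraint of level $p>1/2$ are considered whose $s$ right-hand sides are jointly normal with an arbitrary, possibly singular, covariance matrix. Mean and covariance are replaced by their sample versions from $N$ observations. Under standard boundedness, Slater and strict complementarity conditions, and at any fixed confidence, a sample size of order $\log^3 s$ suffices for a solution error of order $(\log s)/\sqrt N$, provided that the optimal value has bounded relative second difference quotients in $p$. The error is measured in the constraint values, weighted by their shadow prices. The proviso is unnecessary for linear design problems but cannot be dropped in general. No estimator improves the worst-case rate by more than a factor $\sqrt{\log s}$.

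## 1 Introduction

A decision which has to cover $s$ random demands simultaneously, with a prescribed probability $p$, is commonly obtained from the program

$$\min\{g(x)\mid x\in X,\ F_\mu(h(x))\ge p\}.\tag{1}$$

Here $X\subseteq\mathbb R^m$ is closed and convex, $g$ is convex, the components of $h:\mathbb R^m\to\mathbb R^s$ are concave, and $F_\mu$ is the distribution function of the demand $\xi$. The solution set is denoted by $\Psi(\mu)$. The simplest instance is the *linear design problem*

$$\min\{\langle c,x\rangle\mid x\in\mathbb R^s,\ F_\mu(x)\ge p\},\qquad c_1,\dots,c_s>0.\tag{2}$$

In applications $\mu$ is often a normal distribution $\mathcal N(b,\Sigma)$ with unknown parameters. One then solves (1) for $\hat\mu=\mathcal N(\hat b,\hat\Sigma)$, where $\hat b$ and $\hat\Sigma$ are the sample mean and the unbiased sample covariance of $N$ independent observations. Since $s$ counts time steps or network nodes, it may be much larger than $N$. In that case $\hat\mu$ lives on a random affine subspace of low dimension, and it is not clear that $\Psi(\hat\mu)$ is related to $\Psi(\mu)$ at all.

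Henrion and Römisch [5] proved that solution sets are Hölder continuous in the Kolmogorov distance $d_K(\mu,\nu)=\|F_\mu-F_\nu\|_\infty$ if a negative power of $F_\mu$ is locally strongly convex. Their best exponent is $1/2$, and they showed that it cannot be improved. In [6] they obtained Lipschitz continuity for more restricted programs and perturbations, and compared parametric with nonparametric estimates numerically. The constants and neighbourhoods in these results depend on $s$, $\Sigma$ and the program in an unspecified way. On the statistical side, recent comparison inequalities [4], [8], [13] give $d_K(\mu,\hat\mu)$ the order $N^{-1/2}$ up to logarithms, in [8] and [13] for general covariance matrices. This controls feasibility. For solutions, however, the exponent $1/2$ would turn it into $N^{-1/4}$, even if the Hölder constant were free of the dimension.

Our main result (Theorem 2.6) shows that solutions are estimated at the parametric rate although $s$ may be exponentially large in $N^{1/3}$. Let $p>1/2$, and assume boundedness of $\Psi(\mu)$, a Slater condition and strict complementarity. Once $N$ exceeds a multiple of $\log^3s$, the squared price-weighted error of every element of $\Psi(\hat\mu)$ is at most of order $(\log^2s)/N$, plus a second difference of the optimal value with respect to $p$. The constants depend only on $p$ and on the confidence level. No sparsity, eigenvalue bound or regularization is used. For problem (2) the second term is of no larger order than the first (Corollary 2.8). Examples show that this term is needed in general, that the rate is optimal up to $\sqrt{\log s}$, and that the empirical distribution requires $N$ of order at least $s$.

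## 2 Quantitative stability

Throughout, $p\in(1/2,1)$ and $\mu=\mathcal N(b,\Sigma)$ with $\sigma_i^2=\Sigma_{ii}>0$. We assume that no two components of $\xi$ have correlation $+1$. This is no restriction, because two such constraints can be merged by taking a minimum of concave functions. We write $F=F_\mu$ and $\hat F=F_{\hat\mu}$, and indicate partial derivatives by subscripts. The function $F$ is $C^1$ on $\{F>0\}$, and every normal distribution function is concave on the convex set where it is at least $1/2$ (Appendix A). Put

$$L=1+\log s,\qquad H(t)=\min\{t^2,|t|\}.$$

Note that $H(t+t')\le4H(t)+4H(t')$ and $|t|\le\min\{1,\sqrt{H(t)}\}+H(t)$. The letter $C$ denotes positive constants which depend only on $p$ and may change from line to line.

We call $\mu$ *standardized* if $b=0$ and all $\sigma_i=1$. This can always be arranged by an affine change of each $\xi_i$ and $h_i$, under which $\hat\mu$ transforms in the same way.

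The first result is not new in substance (cf. [4], [8], [13]). A short proof for normal data is included in Appendix A.

**Proposition 2.1** *For $\beta\in(0,1)$, the inequality $d_K(\mu,\hat\mu)\le CL\sqrt{\log(es/\beta)/N}$ holds with probability at least $1-\beta$.*

Nothing comparable is true for the empirical distribution.

**Example 2.2** Let $\mu=\mathcal N(0,I)$, and let $\tilde x$ solve (2) for the empirical distribution of $\xi^1,\dots,\xi^N$. Then $\tilde x_i\le\max_k\xi_i^k$ for all $i$, and hence $\mathbb EF(\tilde x)\le(N/(N+1))^s$. The true reliability of $\tilde x$ therefore tends to zero if $s/N\to\infty$.

To pass from feasibility to solutions we need two lemmas. The first provides a curvature bound which does not involve the correlations, so that it applies to the singular measure $\hat\mu$. It is proved in Appendix A.

**Lemma 2.3** *Let $\nu$ be a normal distribution on $\mathbb R^s$ with standard deviations in $(0,2]$. Let $z_0>0$, $\kappa=z_0/2$ and $\psi(t)=(1-e^{-\kappa t})/\kappa$. If $F_\nu(y),F_\nu(y')>\Phi(z_0)$ and $F_\nu$ is differentiable at $y$, then*

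$$F_\nu(y')\le F_\nu(y)+\sum_i\partial_iF_\nu(y)\,\psi(y_i'-y_i).$$

Here $\Phi$ is the standard normal distribution function. From now on we fix $d=(p-1/2)/4$, $p_0=p-3d$ and $z_0=\Phi^{-1}(p_0)$. There is $\kappa_1\in(0,1]$, depending only on $p$, such that

$$t-\psi(t)\ge\kappa_1H(t)\qquad(t\in\mathbb R).\tag{3}$$

The second lemma, proved in Appendix B, says that each partial derivative of $\hat F$ has a small *relative* fluctuation, even if its size is only a negative power of $s$.

**Lemma 2.4** *Let $\mu$ be standardized, $N\ge13$ and $\bar F=\mathbb E\hat F$.*

*a) If $F(y)>1/2$, then $|\bar F(y)-F(y)|\le\eta:=CL^2/N$ and $\operatorname{Var}\hat F(y)\le C/N$.*

*b) Let $\Sigma$ be nonsingular. Then $\bar F$ is $C^1$. For all $y$ and $i$, with $w=\bar F_i(y)>0$ and $\Lambda=8+|\log w|$,*

$$\mathbb E\,H\big(\hat F_i(y)/w-1\big)\le C\Lambda^2/N,\qquad\mathbb P\big(\hat F_i(y)<3w/4\big)\le C\Lambda^4/N^2.$$

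Part b) compares $\nabla\hat F$ with $\nabla\bar F$, whereas the optimality conditions of (1) involve $\nabla F$. We shall not estimate the bias of the gradient. Instead we move to a nearby deterministic point at which $\nabla\bar F$ has exactly the required value. This leads to the following majorant, which has the *true* slope and an error of order $1/N$.

**Proposition 2.5** *Let $\mu$ be standardized and $F(y^*)=p$. Put $a=\nabla F(y^*)$, $S=\sum_ia_i$ and $D(y)=\sum_ia_iH(y_i-y_i^*)$. Let $\Theta\in[0,\infty]$ be the least number such that*

$$\hat F(y)\le\hat F(y^*)+\langle a,y-y^*\rangle-\frac{\kappa_1}8D(y)+\Theta\quad\text{whenever }\hat F(y)>p_0.\tag{4}$$

*If $N\ge CL^3$, then $\mathbb E\min\{\Theta,1\}\le CSL^2/N$.*

**Proof:** By Appendix A,

$$1/C\le S\le C\sqrt L.\tag{5}$$

First let $\Sigma$ be nonsingular. Then all $a_i$ are positive and $\hat F$ is almost surely $C^1$.

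*Step 1: the reference point.* On the closed set $Y=\{F\ge p-2d\}$, Lemma 2.3, (3) and Lemma 2.4 a) give

$$\bar F(y)-\bar F(y^*)-\langle a,y-y^*\rangle\le2\eta-\kappa_1D(y).$$

Since $D$ is coercive, the left side has a maximizer $\bar y$ on $Y$, and

$$0\le\bar F(\bar y)-\bar F(y^*)-\langle a,\bar y-y^*\rangle\le2\eta,\qquad D(\bar y)\le2\eta/\kappa_1.\tag{6}$$

It follows that $|\langle a,\bar y-y^*\rangle|\le\sqrt{SD(\bar y)}+D(\bar y)\le CL^{5/4}/\sqrt N$. By (6) and the assumption on $N$,

$$F(\bar y)\ge p-2\eta-CL^{5/4}/\sqrt N\ge p-d.$$

Thus $\bar y$ is interior to $Y$, and $\nabla\bar F(\bar y)=a$.

*Step 2: a majorant at $\bar y$.* Let $\Omega$ be the event that $\hat F(\bar y),\hat F(y^*)>p_0$ and that $|\hat b_i|\le1$ and $\hat\Sigma_{ii}\le4$ for all $i$. Chebyshev's inequality and the usual normal and chi-square tail bounds yield

$$\mathbb P(\Omega^c)\le C/N+Cse^{-N/C}\le C/N.$$

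Put $W_i=\hat F_i(\bar y)$ and $\Lambda_i=8+|\log a_i|$. On $\Omega$, let $\hat F(y)>p_0$ and $t=y-\bar y$. Then $y_i\ge\hat b_i\ge-1$, and Lemma 2.3 gives

$$\hat F(y)-\hat F(\bar y)-\langle a,t\rangle+\frac{\kappa_1}2\sum_ia_iH(t_i)\le\sum_ik_i,\tag{7}$$

where $k_i=W_i\psi(t_i)-a_it_i+\frac{\kappa_1}2a_iH(t_i)$.

Suppose that $W_i\ge3a_i/4$, and put $v=2(W_i/a_i-1)\ge-1/2$. Using (3) and then maximizing over $t_i$, we obtain

$$k_i\le\frac{a_i}2\big[(1+v)\psi(t_i)-t_i\big]\le\frac{a_i}{2\kappa}\big[v-\log(1+v)\big]\le\frac{2a_i}\kappa H(W_i/a_i-1).$$

Suppose that $W_i<3a_i/4$. Then $k_i\le a_i/\kappa$ if $t_i\ge0$, and $k_i\le2a_i|t_i|\le2a_i(1+\bar y_i)$ if $t_i<0$. From $a_i\le\Phi'(y_i^*)$ we get $\bar y_i\le\sqrt{2\Lambda_i}+1+H(\bar y_i-y_i^*)$.

Hence the right side of (7) is bounded, uniformly in $y$, by

$$T=C\sum_ia_i\Big[H(W_i/a_i-1)+\sqrt{\Lambda_i}\,1_{\{W_i<3a_i/4\}}\Big]+2D(\bar y).$$

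For $0\le k\le9/2$ we have $\sum_ia_i\Lambda_i^k\le CSL^k$. Indeed, $\Lambda_i\le8L$ if $a_i\ge s^{-2}$, and every other term is at most $C\sqrt{a_i}\le C/s$. Lemma 2.4 b) at $\bar y$ therefore gives

$$\mathbb ET\le CS\big(L^2/N+L^{9/2}/N^2\big)+C\eta\le CSL^2/N.$$

*Step 3: return to $y^*$.* Let $U=\hat F(\bar y)-\hat F(y^*)-\langle a,\bar y-y^*\rangle$. Then $|U|\le2$, and $\mathbb EU\le2\eta$ by (6). Taking $y=y^*$ in (7) shows that $U\ge-T$ on $\Omega$. For the positive part of $U$ we conclude that

$$\mathbb EU^+=\mathbb EU+\mathbb EU^-\le2\eta+\mathbb ET+2\,\mathbb P(\Omega^c)\le CSL^2/N.$$

Since $D(y)\le4\sum_ia_iH(t_i)+4D(\bar y)$, inequality (7) implies $\Theta\le T+U^+ +D(\bar y)$ on $\Omega$. This proves the assertion.

*Step 4: singular $\Sigma$.* Let $F^k$ belong to $\Sigma_k=(1-1/k)\Sigma+I/k$. Choose $y^k=y^*+t_k(1,\dots,1)$ with $F^k(y^k)=p$. Then $y^k\to y^*$ and $\nabla F^k(y^k)\to a$ (Appendix A). Generate all samples from the same standard normal vectors, using the square roots of $\Sigma_k$ and $\Sigma$. Almost surely $\hat F^k\to\hat F$ uniformly, and hence $\Theta\le\liminf_k\Theta_k$. Fatou's lemma completes the proof. □

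We now return to (1) and denote its optimal value at level $q$ by $\varphi(q)$. This function is convex and nondecreasing on $(1/2,1)$. Given $x^*\in\Psi(\mu)$ and a subgradient $\lambda>0$ of $\varphi$ at $p$, define

$$\pi_i=\lambda F_i(h(x^*)),\qquad\Pi=\sum_i\pi_i\sigma_i,\qquad\ell(x)=g(x)-g(x^*)-\langle\pi,h(x)-h(x^*)\rangle.$$

The $\pi_i$ are the shadow prices of the demands, and the Lagrangian gap $\ell$ will be seen to be nonnegative on $X$. We measure the squared error of a decision by

$$\mathcal E(x)=\frac{\ell(x)}\Pi+\sum_i\frac{\pi_i\sigma_i}\Pi\,H\Big(\frac{h_i(x)-h_i(x^*)}{\sigma_i}\Big).$$

The sum is a weighted mean square, except that deviations beyond one standard deviation are counted linearly. Finally, put

$$\delta(\tau)=\big[\varphi(p+\tau)-2\varphi(p)+\varphi(p-\tau)\big]/\lambda.$$

**Theorem 2.6** *There are constants $C_1,C_2,C_3$, depending only on $p\in(1/2,1)$, with the following property. Let $\beta\in(0,1)$, $N\ge C_2L^3/\beta$ and $\tau=C_1\sqrt{L/(\beta N)}$. Assume that*

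*(i) $\Psi(\mu)$ is nonempty and bounded;*

*(ii) $F(h(\bar x))\ge p+\tau$ for some $\bar x\in X$ (Slater condition);*

*(iii) no point of $\Psi(\mu)$ minimizes $g$ over $X$ (strict complementarity).*

*Let $x^*\in\Psi(\mu)$ and $\lambda\in\partial\varphi(p)$. Then $\lambda>0$ and $\ell\ge0$ on $X$. With probability at least $1-\beta$, the set $\Psi(\hat\mu)$ is nonempty and each $\hat x\in\Psi(\hat\mu)$ satisfies*

$$\mathcal E(\hat x)\le\frac{C_3}\beta\Big(\frac{L^2}N+\delta(\tau)\Big),\tag{8}$$

$$\Big|g(\hat x)-\varphi(p)+\lambda\big(\hat F(h(x^*))-p\big)\Big|\le\frac{C_3\Pi}\beta\Big(\frac{L^2}N+\delta(\tau)\Big),\tag{9}$$

$$F(h(\hat x))\ge p-C_3L\sqrt{\log(es/\beta)/N}.\tag{10}$$

**Proof:** Let $\mu$ be standardized and $y^*=h(x^*)$. We choose $C_1$ first and then $C_2$, so large in particular that $\tau\le d$.

*Step 1: the original program.* The closed convex function $\max\{g-\varphi(p),\ \log p-\log F\circ h\}$ on $X$ has the nonempty bounded sublevel set $\Psi(\mu)$. All its sublevel sets are therefore bounded. In other words,

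$$\{x\in X\mid g(x)\le\alpha,\ F(h(x))\ge q\}\ \text{ is compact for }\alpha\in\mathbb R,\ q>0.\tag{11}$$

If $\lambda=0$, then $\varphi(q)\ge\varphi(p)$ near $p$. So $x^*$ is a local, hence global, minimizer of $g$ on $X$, contrary to (iii). Thus $\lambda>0$, and consequently $F(y^*)=p$. We adopt the notation of Proposition 2.5, so that $\pi=\lambda a$ and $\Pi=\lambda S$.

For $x\in X$ and small $\theta>0$, the point $x^*+\theta(x-x^*)$ is feasible at level $q_\theta=F(y^*+\theta(h(x)-y^*))$. Hence

$$\theta\,(g(x)-g(x^*))\ge\varphi(q_\theta)-\varphi(p)\ge\lambda(q_\theta-p).$$

Dividing by $\theta$ and letting $\theta\downarrow0$ gives $\ell(x)\ge0$.

*Step 2: two comparison points.* By (ii) and (11), there are solutions $x_\pm$ at the levels $p\pm\tau$. Put $y_\pm=h(x_\pm)$ and write $\varphi(p\pm\tau)=\varphi(p)+\lambda(\pm\tau+e_\pm)$. Then $e_\pm\ge0$ and $e_++e_-=\delta(\tau)$. From $\ell(x_\pm)\ge0$ we get $\langle a,y_\pm-y^*\rangle\le\pm\tau+e_\pm$. Define

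$$V_\pm=\hat F(y^*)\pm\tau+e_\pm-\hat F(y_\pm).$$

Lemma 2.4 a) gives $\mathbb EV_\pm\le e_\pm+2\eta$. Always $V_\pm\ge-2$. Moreover, (4) gives $V_\pm\ge-\Theta$ unless $\hat F(y_\pm)\le p_0$, which has probability at most $C/N$. By Proposition 2.5, the negative parts of $V_\pm$ have expectation at most $CSL^2/N$. So $V=\max\{V_+,V_-,0\}$ satisfies

$$\mathbb EV\le\delta(\tau)+CSL^2/N.$$

For large $C_1$ and $C_2$, each of the following statements fails with probability at most $\beta/4$:

- $|\hat F-F|\le\tau$ at the three points $y^*,y_+,y_-$ (Lemma 2.4 a), noting that $\eta\le\tau/2$);
- $\Theta\le CSL^2/(\beta N)$ (Markov's inequality, this bound being less than one by (5));
- $V\le4\,\mathbb EV/\beta$;
- $d_K(\mu,\hat\mu)\le CL\sqrt{\log(es/\beta)/N}\le d$ (Proposition 2.1).

Assume that all four hold, and put $G=\hat F(y^*)-p$.

*Step 3: a feasible point of the estimated program.* Since $V-G\ge-\tau$, we can choose a sign and $\theta\in[0,1]$ with $\pm\theta\tau=\min\{V-G,\tau\}$. Let $x=(1-\theta)x^*+\theta x_\pm$. If $V-G>\tau$, then $x=x_+$ and $\hat F(h(x))\ge p$. Otherwise the concavity of $\hat F$ above $1/2$ gives

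$$\hat F(h(x))\ge(1-\theta)\hat F(y^*)+\theta\hat F(y_\pm)\ge p+G+\theta(\pm\tau-V)\ge p.$$

In both cases $x$ is feasible for $\hat\mu$, and

$$g(x)\le\varphi(p)+\lambda\theta(\pm\tau+e_\pm)\le\varphi(p)+\lambda\big(V-G+\delta(\tau)\big).\tag{12}$$

The bound on $d_K$ and (11) now show that $\Psi(\hat\mu)\ne\emptyset$. The same bound gives (10).

*Step 4: conclusion.* Let $\hat x\in\Psi(\hat\mu)$. Insert $y=h(\hat x)$ into (4), and use $\hat F(y)\ge p$, the definition of $\ell$ and (12). This yields

$$0\le\frac{\ell(\hat x)}\lambda+\frac{\kappa_1}8D(h(\hat x))\le\frac{g(\hat x)-\varphi(p)}\lambda+G+\Theta\le V+\delta(\tau)+\Theta.$$

In view of (5), both (8) and (9) follow. □

**Corollary 2.7** *In the setting of Theorem 2.6, let $\delta(\tau)\le K\tau^2$. Then, with probability at least $1-\beta$,*

$$\sup_{\hat x\in\Psi(\hat\mu)}\mathcal E(\hat x)\le\frac{C(L^2+KL)}{\beta^2N}.$$

*If $g$ is strongly convex with modulus $\rho$, then in addition $\|\hat x-x^*\|^2\le2\Pi\,\mathcal E(\hat x)/\rho$.*

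**Proof:** The first assertion is (8). In the second case $\ell$ is strongly convex with modulus $\rho$ and is minimized over $X$ at $x^*$. □

**Corollary 2.8** *Consider the linear design problem (2), and let $x^*\in\Psi(\mu)$. If $N\ge CL^3/\beta$, then with probability at least $1-\beta$ every $\hat x\in\Psi(\hat\mu)$ satisfies*

$$\frac{\sum_ic_i\sigma_i\,H\big((\hat x_i-x_i^*)/\sigma_i\big)}{\sum_ic_i\sigma_i}\le\frac{CL^2}{\beta^2N}.\tag{13}$$

**Proof:** Conditions (i)–(iii) hold, and $\ell\ge0$ on $\mathbb R^s$ forces $\pi=c$. Standardize $\mu$ and write $\mathbf 1=(1,\dots,1)$. By (18) in Appendix A,

$$F(x^*+t\mathbf 1)\ge p+St-C'Lt^2$$

with an absolute constant $C'$. Take $t=\pm\tau/S+4C'L\tau^2/S^3$. The assumption on $N$ ensures $4C'L\tau\le S^2$, so $|t|\le2\tau/S$. Hence $x^*+t\mathbf 1$ is feasible at level $p\pm\tau$, at cost $\varphi(p)+\lambda St$. This shows $\delta(\tau)\le CL\tau^2$, and Corollary 2.7 applies. □

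Conditions (i) and (iii) are those of [5], and (ii) quantifies the Slater condition used there. The strong convexity and growth conditions of [5] are not needed.

The number $K$ concerns only the scalar trade-off between cost and reliability. By convexity, $\delta(\tau)=O(\tau^2)$ for almost every $p$. A quantitative version is available too. Suppose that the slopes of $\varphi$ on an interval $J$ lie between $\lambda_0>0$ and $\Gamma\lambda_0$. Integrating $\lambda_0\delta(\tau)\le\tau(\varphi'(p+\tau)-\varphi'(p-\tau))$ over all $p$ with $p\pm\tau\in J$ gives $\int\delta(\tau)\,dp\le2\Gamma\tau^2$.

At exceptional levels the term $\delta(\tau)$ does determine the rate.

**Example 2.9** Let $s=2$, $\mu=\mathcal N(0,I)$, $\Phi(y_0)^2=p$ and $x=(u,v,w)$. Put

$$g(x)=u+w,\quad h(x)=(y_0+u+v,\ y_0+u-v),\quad X=\{x\mid v,w\ge0,\ u^2\le vw\}.$$

By Lemma 2.3, $\varphi(q)\ge(q-p)/S$ and $\Psi(\mu)=\{0\}$. Theorem 2.6 applies for large $N$, with $\lambda=1/S$ and $\ell(x)=w$. Choosing $v=\tau^{2/3}$, $u=\pm\tau/S+O(\tau^{4/3})$ and $w=u^2/v$ shows that $\delta(\tau)=O(\tau^{4/3})$.

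By (8) and (9), the quantities $\hat v^2$, $\hat w$ and $\hat u+G/S$ are $O_P(N^{-2/3})$, where $G=\hat F(y_0,y_0)-p$. The delta method shows that $\sqrt NG$ has a nondegenerate normal limit. Since $\hat v\ge\hat u^2/\hat w$, we also have $1/\hat v=O_P(N^{1/3})$. Thus the solution error has the exact order $N^{-1/3}$, and (8) is sharp in $N$.

The last example bounds the performance of arbitrary estimators.

**Example 2.10** In (2) let $c=\mathbf 1$, let $s$ be even and large, and let $N\ge L$ and $\varepsilon=1/(4\sqrt N)$. Consider independent centred components, grouped in pairs. Each pair has standard deviations $(1,1+\varepsilon)$ or $(1+\varepsilon,1)$.

By symmetry, the unique solution takes a value $u_0$ at the smaller and a value $(1+\varepsilon)u_1$ at the larger standard deviation. For $\chi=\Phi'/\Phi$, optimality gives $\chi(u_1)=(1+\varepsilon)\chi(u_0)$. Since $(\log\chi)'(u)\le-u$, it follows that $0<u_0-u_1\le\varepsilon/u_1$. Moreover, $\Phi(u_1)^{s/2}\ge p$ forces $u_1\ge\sqrt L$ for large $s$. Hence

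$$(1+\varepsilon)u_1-u_0\ge\varepsilon(u_1-1/u_1)\ge\varepsilon\sqrt L/2.$$

Choose the orders within the pairs independently and uniformly. For $N$ observations, the two orders of a pair have Kullback–Leibler divergence at most $2N\varepsilon^2=1/8$. By Pinsker's inequality, any estimator fails to order a given pair correctly with probability at least $3/8$. So, with probability at least $1/4$, it fails on at least one sixth of the pairs. Each such pair contains a coordinate with error at least $\varepsilon\sqrt L/4$.

Consequently, for every estimator there is a normal $\mu$ for which the left side of (13) is at least $L/(CN)$ with probability at least $1/4$.

For problem (2) and $N\ge CL^3$, the optimal worst-case error thus lies between the orders $\sqrt{L/N}$ and $L/\sqrt N$. We have not determined the exact power of $L$, nor optimized the polynomial dependence on $1/\beta$.

## Appendix A: Normal distribution functions

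Let $\mu$ be standardized, with correlations $R_{ij}$, and let $n_i$ be the rows of $\Sigma^{1/2}$. Then $F(y)$ is the standard Gaussian measure of the polyhedron $P_y=\{x\mid\langle n_i,x\rangle\le y_i\text{ for all }i\}$. We use three classical facts.

- The function $F$ is log-concave (Prékopa [11]).
- The function $z=\Phi^{-1}\circ F$ is concave (Ehrhard [3]). In particular, $F$ is concave on $\{F\ge1/2\}$.
- For $t\ge0$, $z(y+t\mathbf 1)\ge z(y)+t$. This follows from the Gaussian isoperimetric inequality (see [1]), since $P_{y+t\mathbf 1}$ contains the $t$-neighbourhood of $P_y$. It yields the lower bound in (5).

Conditioning on $\xi_i$ gives

$$F_i(y)=\Phi'(y_i)\,\mathbb P\big(\xi_j-R_{ij}\xi_i\le y_j-R_{ij}y_i\ \text{ for all }j\ne i\big).\tag{14}$$

The right side is continuous unless $R_{ij}=-1$ and $y_i+y_j=0$ for some $j$, in which case $F(y)=0$. So $F$ is $C^1$ on $\{F>0\}$. If $\Sigma_k\to\Sigma$, the distribution functions converge uniformly. By concavity, their gradients converge locally uniformly on $\{F>1/2\}$.

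For nonsingular $\Sigma$, the function $F$ is smooth, $F_i>0$, and $F_{ij}\ge0$ for $i\ne j$. Differentiating (14) gives

$$F_{ii}=-y_iF_i-\sum_{j\ne i}R_{ij}F_{ij}.\tag{15}$$

In this case we also have, at every $y$,

$$\sum_i|y_i|^kF_i\le CL^{(k+1)/2}\quad(k=0,1,3),\tag{16}$$

$$\sum_{i<j}(1-R_{ij}^2)F_{ij}\le CL.\tag{17}$$

The argument is Nazarov's [9], extended to faces of codimension two as in [4]. Consider the points outside $P_y$ whose nearest point in $P_y$ lies in the relative interior of the $i$-th facet, or of the intersection of the facets $i$ and $j$. These sets are disjoint. Their Gaussian measures are, respectively,

$$F_i\int_0^\infty e^{-uy_i-u^2/2}du,\qquad(1-R_{ij}^2)F_{ij}\int_0^\infty\!\!\int_0^\infty e^{-uy_i-vy_j-\|un_i+vn_j\|^2/2}\,du\,dv.$$

If $|y_i|,|y_j|\le2\sqrt L$, restriction to $u,v\le L^{-1/2}$ bounds the integrals below by $1/(C\sqrt L)$ and $1/(CL)$. If $|y_i|>2\sqrt L$, then $|y_i|^kF_i\le|y_i|^k\Phi'(y_i)\le C/s$ and $(1-R_{ij}^2)F_{ij}\le\Phi'(y_i)\le s^{-2}$. This proves (16) and (17).

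By (15) and (16),

$$\sum_{i,j}F_{ij}=-\sum_iy_iF_i+\sum_{i\ne j}(1-R_{ij})F_{ij}\ge-CL,$$

and hence

$$F(y+t\mathbf 1)\ge F(y)+t\sum_iF_i(y)-CLt^2\qquad(t\in\mathbb R).\tag{18}$$

For $F(y)>1/2$, both (18) and the upper bound in (5) extend to singular $\Sigma$ by approximation.

**Proof of Proposition 2.1.** Let $E=\hat\Sigma-\Sigma$ and $\varepsilon=C\sqrt{\log(es/\beta)/N}$. We may assume $\varepsilon\le1/2$. Apply the usual tail bounds to each pair of components. With probability at least $1-Cs^2e^{-N\varepsilon^2/C}\ge1-\beta$, all $|\hat b_i|\le\varepsilon$, and $|v^TEv|\le\varepsilon v^T\Sigma v$ for every $v$ with at most two nonzero entries.

By approximation, we may add a small multiple of $I$ to both matrices. By (16), the shift of the mean changes $F$ by at most $C\varepsilon\sqrt L$. Along $\Sigma_t=\Sigma+tE$ we have $|v^TEv|\le2\varepsilon v^T\Sigma_tv$ for the same vectors $v$. Fix $t$ and rescale the coordinates so that $\Sigma_t$ becomes a correlation matrix $R$. The heat equation and (15) give

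$$2\,\partial_tF=-\sum_iE_{ii}y_iF_i+\sum_{i<j}\big[2E_{ij}-R_{ij}(E_{ii}+E_{jj})\big]F_{ij}.$$

Let $v_\pm$ be the sum and the difference of the $i$-th and $j$-th unit vectors. The bracket equals

$$\tfrac12\big[(1-R_{ij})v_+^TEv_+-(1+R_{ij})v_-^TEv_-\big],$$

so its modulus is at most $4\varepsilon(1-R_{ij}^2)$. Now (16) and (17) give $|\partial_tF|\le CL\varepsilon$. □

**Proof of Lemma 2.3.** We use the infinitesimal form of Ehrhard's inequality (cf. [7]) and an eigenvector argument in the spirit of [12]. For standardized, nonsingular $\mu$ we claim that

$$-\partial_u^2F(y)\ge z(y)\sum_iF_i(y)u_i^2\qquad\text{if }z(y)\ge0,\ u\in\mathbb R^s.\tag{19}$$

Write $Q=-\partial_u^2F$ and $M_k=\sum_iF_iu_i^k$, and let $\varrho(y)=\min_{u\ne0}Q/M_2$. Concavity of $z$ means $Q\ge zM_1^2/\Phi'(z)$, so $\varrho\ge0$ where $z\ge0$. Since $F_{ij}\ge0$ for $i\ne j$, the minimum is attained at some $u\ge0$. This vector satisfies $\partial_uF_i=-\varrho u_iF_i$.

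By (14) and log-concavity, $\partial_u^2\log F_i\le-u_i^2$. Hence $\partial_u^2F_i\le(\varrho^2-1)u_i^2F_i$. Keeping $u$ fixed and differentiating in $y$, we obtain

$$\partial_uQ\ge(1-\varrho^2)M_3,\qquad\partial_uM_2=-\varrho M_3,\qquad\partial_u(Q/M_2)\ge M_3/M_2.$$

As $M_1M_3\ge M_2^2$, it follows for $z\ge0$ that

$$\partial_u(Q/M_2)^2\ge\frac{2zM_1^2M_3}{\Phi'(z)M_2^2}\ge\frac{2zM_1}{\Phi'(z)}=\partial_uz^2.\tag{20}$$

Given $y^0$ with $z(y^0)\ge0$ and $\varepsilon>0$, minimize the continuous function $\varrho^2-z^2+\varepsilon z$ over the compact set $\{y\le y^0\mid z(y)\ge0\}$. If a minimizer had $z>0$, then by (20) a small step in direction $-u$ would decrease the function. So $z=0$ there, and the minimum is nonnegative. Letting $\varepsilon\downarrow0$ proves (19).

Now let $\nu$ be nonsingular. By scaling, (19) gives $-\partial_u^2F_\nu\ge\kappa\sum_i\partial_iF_\nu\,u_i^2$ on $\{F_\nu\ge\Phi(z_0)\}$. For $k\in(0,\kappa]$, join $y$ to $y'$ by the curve

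$$y_i^k(\theta)=y_i-k^{-1}\log\big(1-\theta+\theta e^{-k(y_i'-y_i)}\big),\qquad\theta\in[0,1],$$

and use the line segment for $k=0$. Since $\ddot y_i^k=k(\dot y_i^k)^2$, the function $F_\nu$ is concave along any such curve which stays in $\{F_\nu\ge\Phi(z_0)\}$.

The minimum of $F_\nu$ along the curve is therefore either below $\Phi(z_0)$ or equal to $\min\{F_\nu(y),F_\nu(y')\}$. It is continuous in $k$, and the second alternative holds for $k=0$. So it holds for all $k$, and

$$F_\nu(y^\kappa(\theta))\ge(1-\theta)F_\nu(y)+\theta F_\nu(y').$$

This inequality extends to singular $\nu$ by approximation with fixed variances. Differentiation at $\theta=0$ proves the lemma. □

## Appendix B: Verification of Lemma 2.4

By approximation we may assume in part a), too, that $\Sigma$ is nonsingular. Put $A=\Sigma^{1/2}$ and $n=N-1$. Let $Z$ be an $s\times N$ standard normal matrix with columns $Z_k$. The pair $(\hat b,\hat\Sigma)$ can be realized as

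$$\hat b=AZ_N/\sqrt N,\qquad\hat\Sigma=n^{-1}\sum_{k\le n}AZ_kZ_k^TA.$$

Take an independent standard normal $\zeta\in\mathbb R^n$, and write $(\zeta/\sqrt n,\,1/\sqrt N)=r\vartheta$ with $r>0$ and $\|\vartheta\|=1$. Then

$$\hat F(y)=\mathbb P_\zeta(rAZ\vartheta\le y),\qquad\bar F(y)=\mathbb EF(y/r).\tag{21}$$

We have $r^2\ge1/N$, $\mathbb Er^2=1+1/N$, $\operatorname{Var}r^2=2/n$ and $\mathbb P(r<1/2)\le e^{-N/C}$. In particular, $\bar F$ is $C^1$ with positive partial derivatives, and $r^{-1}-1$ has mean and second moment $O(1/N)$.

**Estimation of the bias**

Let $F(y)>1/2$, so that $y\ge0$, and put $f(t)=F(ty)$. By (16), $0\le f'(1)\le CL$. In view of (21), it suffices to show that

$$|f(t)-f(1)-(t-1)f'(1)|\le CL^2(t-1)^2\qquad(t>0).\tag{22}$$

With $u=(t-1)f'(1)/f(1)$, log-concavity gives $f(t)\le\min\{1,f(1)e^u\}\le f(1)(1+u+u^2)$. This is the upper estimate.

The lower estimate is trivial for $t<1/2$. For $t\ge1/2$, apply (15) at the point $v=ty$:

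$$t^2f''(t)=-\sum_iv_i^3F_i-\sum_{i<j}\big[R_{ij}(v_i^2+v_j^2)-2v_iv_j\big]F_{ij}.$$

Since $v\ge0$, the bracket is at most $v_i^2+v_j^2-2R_{ij}v_iv_j=:(1-R_{ij}^2)q_{ij}$. By (17), the pairs with $q_{ij}\le8L$ contribute at most $CL^2$ to the second sum. For the other pairs we bound $F_{ij}$ by the bivariate density and get

$$(1-R_{ij}^2)q_{ij}F_{ij}\le q_{ij}e^{-q_{ij}/2}\le Cs^{-2}.$$

Together with (16), this gives $f''\ge-CL^2$ on $[1/2,\infty)$, and (22) follows.

**Hermite expansion**

Formula (21) exhibits $\hat F$ as an average over random projections. As in [2], we compute variances by means of two independent projections.

Let $f_r$ be a bounded measurable family of functions on $\mathbb R^s$, with Hermite components $f_{r,j}$ of degree $j$. Norms and inner products of functions refer to the standard Gaussian measure. The degree $j$ component of $W'=\mathbb E_\zeta[f_r(Z\vartheta);\,r\ge1/2]$, as a function of $Z$, is $W_j=\mathbb E_\zeta[f_{r,j}(Z\vartheta);\,r\ge1/2]$. With an independent copy $(r',\vartheta')$ and $\rho=\langle\vartheta,\vartheta'\rangle$,

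$$\mathbb EW_j^2=\mathbb E\big[\rho^j\langle f_{r,j},f_{r',j}\rangle;\ r,r'\ge\tfrac12\big]\le\gamma_j\Big(\mathbb E\big[\|f_{r,j}\|_2;\ r\ge\tfrac12\big]\Big)^2,\tag{23}$$

where $\gamma_j=\sup_{r,r'\ge1/2}|\mathbb E(\rho^j\mid r,r')|$.

Given $r,r'\ge1/2$, we have $\rho=\alpha\omega+\alpha'$. Here $\omega$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^n$, and

$$0\le\alpha'=(Nrr')^{-1}\le4/N,\qquad1/2\le\alpha\le1-\alpha'.$$

Thus $|\rho|\le\bar\rho:=\min\{|\omega|+4/N,\ (1+|\omega|)/2\}$. The density of $\omega$ is even and proportional to $(1-\omega^2)^{(n-3)/2}$. For $n\ge12$ this gives

$$\gamma_1\le\frac4N,\qquad\gamma_3\le\frac C{N^2},\qquad\mathbb E\bar\rho^{\,t}\le\Big(\frac{Ct}N\Big)^{t/2}\ \ (t\ge2),\qquad\mathbb E(1-\bar\rho)^{-4}\le C.\tag{24}$$

Since $\gamma_j\le\mathbb E\bar\rho^{\,j}$ and $\bar\rho\le1$, we have $\gamma_j\le C/N$ for all $j\ge1$. Taking $f_r=1_{\{rAx\le y\}}$ and summing (23) gives $\operatorname{Var}W'\le C/N$. As $0\le\hat F(y)-W'\le e^{-N/C}$, part a) is proved.

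**Relative error of the gradient**

By Fatou's lemma, it suffices to prove b) for the difference quotients $W$ of $\hat F$ in the $i$-th coordinate, with step $\varepsilon>0$ and with $w=\mathbb EW$, uniformly in $\varepsilon$. We may assume that $\Lambda^2/N$ is below a small absolute constant, since otherwise both inequalities are trivial. We have $W=\mathbb E_\zeta f_r(Z\vartheta)$, where

$$f_r(x)=\varepsilon^{-1}\,1\{y_i<r(Ax)_i\le y_i+\varepsilon,\ \ r(Ax)_k\le y_k\text{ for }k\ne i\}.$$

The Gaussian mean $w_r$ of $f_r$ satisfies $w_r\le1/r\le\sqrt N$ and $\mathbb Ew_r=w\ge e^{-\Lambda}\ge e^{-\sqrt N}$. Hence $W''=W-W'\ge0$ obeys

$$\mathbb EW''\le\sqrt Ne^{-N/C}\le Cw/N^2.\tag{25}$$

We next adapt the level-$j$ inequalities of [10] to the functions $f_r$, which are not bounded uniformly in $\varepsilon$. Let $T_t$ be the Ornstein–Uhlenbeck operator which multiplies degree $j$ by $t^j$. It averages over Gaussian noise of variance $1-t^2$. Since $f_r$ is supported in a slab of width $\varepsilon/r$, we have $T_tf_r\le(1-t^2)^{-1/2}$ for $r\ge1/2$.

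Nelson's hypercontractive inequality states that $\|T_{\sqrt u}f\|_2\le\|f\|_{1+u}$ for $0<u\le1$ (see [1], [10]). With $t^2=j/(j+1)$ it gives

$$t^ju^{j/2}\|f_{r,j}\|_2\le\|T_tf_r\|_{1+u}\le(j+1)^{1/4}\,w_r^{1/(1+u)}.$$

By Jensen's inequality, $\mathbb Ew_r^{1/(1+u)}\le we^{u\Lambda}$. Since $t^{-2j}\le e$, inequality (23) yields

$$\mathbb EW_j^2\le e\,(j+1)\,\gamma_j\,u^{-j}e^{2u\Lambda}\,w^2.$$

For $j\le\Lambda$, take $u=j/\Lambda$. By (24), the ratio $\mathbb EW_j^2/w^2$ is at most

- $C\Lambda^2/N$ for $j=1,2$;
- $C\Lambda^3/N^2$ for $j=3$;
- $(C\Lambda/\sqrt N)^j$ for $4\le j\le\Lambda$.

For $j>\Lambda$, take $u=1$ and use $\sum_{j>\Lambda}(j+1)\bar\rho^{\,j}\le(\Lambda+2)\bar\rho^{\,\Lambda}(1-\bar\rho)^{-2}$. The Cauchy–Schwarz inequality and (24) give

$$\sum_{j>\Lambda}\mathbb EW_j^2\le(C\Lambda/N)^{\Lambda/2}w^2\le C\Lambda^2w^2/N^2.$$

Altogether,

$$\mathbb E(W_1+W_2)^2\le\frac{C\Lambda^2w^2}N,\qquad\sum_{j\ge3}\mathbb EW_j^2\le\frac{C\Lambda^4w^2}{N^2}.\tag{26}$$

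Now decompose

$$W-w=(W_1+W_2)+\sum_{j\ge3}W_j+(W''-\mathbb EW'').$$

The first inequality of b) follows from (25), (26) and $H(t+t')\le4t^2+4|t'|$.

For the second, note that $W_1+W_2$ is a Gaussian polynomial of degree two, so that $\|W_1+W_2\|_4\le3\|W_1+W_2\|_2$ by hypercontractivity. Apply Markov's inequality to the fourth, second and first absolute moments of the three terms, respectively. Each term exceeds $w/12$ in modulus with probability at most $C\Lambda^4/N^2$. This proves b). □
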